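# Tight Replication Bounds for Long-Term Grid Computations with Traitors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much replication a grid supervisor needs in order to get *every* answer right when cheaters may lie selectively and cover for one another. There are $n$ participants, of whom at most a fixed fraction $\beta<1/2$ cheat, and $m$ tasks, where $n\ln^9 n\le m\le n^{O(1)}$. The cheaters follow an arbitrary joint strategy. They communicate instantly within cells of size at most $c$, and with a delay of at least $\ln^4 n$ rounds between cells; $c=n$ allows unrestricted collusion. For supervisors who keep the grid busy, and failure probability $n^{-O(1)}\le\delta\le 1/3$, the optimal replication factor is
$$\Theta\left(\frac{\log m}{\log (m/n)}+\log\frac{c}{\delta}\right).$$
For $c=1$ and $m=n^{1+\eta}$, with $1/\eta$ not an integer, we find a sharp threshold. Replication $\lfloor 1/\eta\rfloor+2+o(1)$ achieves failure probability at most $\beta/(1-\beta)^2+o(1)$, while any smaller constant fails with probability $1-o(1)$. The main idea is to recycle the cheaters' exposed lies as tests that they cannot tell from real chances to cheat.

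## 1 Introduction

A computational grid lets a supervisor spread many independent tasks over machines that it does not control. Some of their owners will return false results. The usual defense, familiar from SETI@home, is to have each task done twice and to accept matching answers. This defense fails whenever both copies reach cheaters who agree on a lie. In a long computation that can happen many times, and one false result may be enough to hide the discovery for which the computation was run.

Goodrich [8] showed that the participants can check one another perfectly, with constant replication, despite collusion by a small constant fraction of them. His theorem assumes that there are no *traitors*: participants who do their own tasks correctly but confirm the false answers of others. A coalition has every reason to violate this assumption, and a traitor is hard to find, since he passes every ordinary test. In this paper we ask what uncheatable grid computing costs when the cheaters may choose freely when to lie.

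### 1.1 Previous Related Work

For $n$ tasks and $k$ traitors, Goodrich [8] notes that certainty requires $\Omega(k)$ rounds and that high probability requires $\Omega(\log_{n/k}n)$ rounds. He also proposes sending a duplicate only after the original answer has arrived. This tolerates traitors, but catches each lie only with constant probability. Konwar, Rajasekaran, and Shvartsman [10] prove that high probability requires logarithmic replication in a model with randomly erring workers.

Other work assumes an additional source of truth. Augustine *et al.* [1] obtain nearly one honest execution per task when outputs can be verified cheaply. Rajesh, Karamchandani, and Prabhakaran [12] trade replication against tasks performed by the supervisor. Our supervisor can only compare responses.

Tasks with known answers appear as the *ringers* of Golle and Mironov [7], the spot checks of Sarmenta [13], and the quizzes of Zhao, Lo, and GauthierDickey [15]. Sarmenta also combines them with voting and blacklisting. Szajda, Lawson, and Owen [14] design redundancy schemes that resist collusion, and Canon, Jeannot, and Weissman [4] schedule tasks using observed patterns of collusion.

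Several of our ingredients have precedents outside grid computing. Awasthi *et al.* [2] reuse disputed examples to screen crowd workers. Greenblatt *et al.* [9] test an untrusted monitor with synthetic attacks, which must be made to resemble real ones. Limiting communication among provers is the idea behind multi-prover proofs [3]. A ratio of logarithms like ours occurs in batched cut-and-choose [11], although there the adversary commits to everything before the tests are chosen. Our first lower bound is a standard argument about noisy information, in the spirit of [5, 6].

### 1.2 Our Results

We allow a fixed fraction $\beta<1/2$ of the participants to follow any joint strategy, and we measure their coordination by the size $c$ of the *cells* within which they can talk in real time. News may also pass between cells, after a delay of $\ln^4 n$ rounds. The supervisor must run the computation in parallel on the whole grid, in a sense made precise in Section 2. For $n\ln^9n\le m\le n^{O(1)}$ and $n^{-O(1)}\le\delta\le1/3$, Theorem 9 shows that the optimal replication factor is
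$$\Theta\left(\frac{\log m}{\log (m/n)}+\log\frac{c}{\delta}\right).$$

Thus a linear number of traitors need not force logarithmic replication. If $c$ and $\delta$ are constants and $m\ge n^{1+\eta}$, constant replication gets all $m$ answers right. If $c=1$ and $m\ge n^{2+\eta}$, replication $2+o(1)$ fails with probability at most $\beta/(1-\beta)^2+o(1)$. With 5% cheaters, this is below 5.6% for the *entire computation* when $n$ is large. Theorem 10 locates the exact threshold for $c=1$.

Constant replication does require both bounded cells and a constant failure probability, so our result is consistent with the bounds of [8, 10]. Against unrestricted collusion, we show that logarithmic replication is necessary even for constant failure probability, and even if the supervisor adapts to everything it observes.

Section 2 gives the protocol. When a check exposes a false answer, the supervisor immediately sends that task to many other participants, mixed in with their real checks. A traitor who is shown a task that his side has falsified cannot tell whether he is checking it or being tested on it. Section 3 shows that the test is far more likely, and Section 4 proves the matching lower bounds.

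## 2 Uncheatable Grid Computing with Traitors

The computation proceeds in rounds and involves three kinds of agents.

- *The supervisor* has tasks $1,\dots,m$ and wants the values $g(1),\dots,g(m)$ of an unknown function $g$, whose range has at least two elements. In each round it may send one task to each of the $n$ participants, using private coins and all earlier responses. A missing response counts as a false one.

- *Good participants* answer task $j$ with $g(j)$.

- *Cheaters* number at most $\beta n$ and are chosen before the computation begins. They know $g$ and the supervisor's algorithm, and they are partitioned into cells of size at most $c$. A cheater's response in round $\tau$ is an arbitrary function of the assignments made to his cell through round $\tau$ and the assignments made to all cheaters through round $\tau-D$.

The cheaters may share random bits, which we can fix in advance when proving upper bounds. A cheater who never lies cannot be identified, so the goal is correct output. An algorithm *fails* unless it outputs all $m$ values correctly.

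Throughout the paper, $\beta\in(0,1/2)$ and $a>1$ are constants, $n$ is sufficiently large, and
$$n\ln^9 n\le m\le n^a,\qquad 1\le c\le n,\qquad \ln^4 n\le D\le\infty. \tag{1}$$
The supervisor knows $\beta$ and $c$. Hidden constants may depend on $\beta$ and $a$. We write $L=m/n$.

An algorithm has *replication factor* $\rho\ge1$ if, whatever responses it receives, it makes at most $\rho m$ assignments and uses at most $2\rho L$ rounds. The second condition is what we mean by keeping the grid busy. Without it, the supervisor could give every task to the same few random participants, and there would be no parallelism.

### 2.1 A Pipelined Protocol

An example shows why ordinary defenses are not enough. Suppose the cheaters agree on $\sqrt n$ random tasks and lie only on those. Duplication accepts about $\beta^2\sqrt n$ false answers. Random spot checks hardly help, because almost no cheater is ever tested on one of the chosen tasks. The useful tests are the chosen tasks themselves, and the supervisor can learn them from the lies that it catches.

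Let
$$\Lambda=\left\lceil\frac{(3a+1)\ln n}{2(1/2-\beta)^2}\right\rceil,\qquad B=\left\lfloor \frac{L}{\Lambda^3}\right\rfloor,\qquad b=\frac LB,\qquad \ell=\left\lceil\frac{b}{1-\beta}\right\rceil+4\Lambda^2 .$$
By (1), we have $B\ge\Lambda^5$, $\Lambda^3\le b\le2\Lambda^3$, and $\ell\le 2b\le4\Lambda^3$.

A *jury* consists of $\Lambda$ independent uniform draws from all $n$ participants. To *try* a task is to send it to a jury and take the most common response as the *verdict*, counting jurors with multiplicity. The supervisor keeps one answer for each task, called its *record*, and a verdict always replaces the record. A task is *wrong* if its record is false. Participants are *active* until they are expelled.

The protocol consists of one commitment pass followed by several checking passes. A pass has $B$ *stages*. Each stage has a *work phase* of exactly $\ell+\Lambda^2$ rounds, followed by a *jury phase* of exactly $2\Lambda^2$ rounds. In each phase a participant has a *list* of tasks. It is delivered in increasing order of task number, starting in the phase's first round, with no indication of why a task is on it.

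**The commitment pass.** Divide the tasks evenly among the stages. In each work phase, divide that stage's tasks evenly among the active participants and record their responses. In the jury phase, try one uniformly random task from each nonempty list, and expel its owner if the verdict differs from his response.

**A checking pass.** Give each task $j$ the following independent secret *coins*: a uniform *label* in $\{1,\dots,B\}$, a uniform ordering $\pi_j$ of the participants, a jury, and a uniform number $\xi_{j,w}\in[0,1)$ for each participant $w$. Stage $s$ runs as follows.

1. Each task $j$ with label $s$ is put on the list of its *checker*, the first active participant in $\pi_j$. We call it a *regular* task of that participant.

2. If $s\ge3$, each task $j$ whose record was changed in stage $s-1$ is a *ringer*. It is put on the list of every active $w$ with $\xi_{j,w}<p$, where
$$p=\frac1{c+X}$$
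and $X$ is the number of records changed in stage 1 of this pass.

3. The work phase is run. A response to a regular task that differs from its record is an *alarm*. A participant is expelled if he contradicts the record of a ringer or raises more than $\Lambda$ alarms. His regular tasks from this stage are placed on a *docket*.

4. In the jury phase, every task on which a participant who is still active raised an alarm is tried by its jury.

All tasks with label 1 or 2 are also placed on the docket. The pass ends with an extra phase of $4\ell\Lambda$ rounds, in which the docketed tasks are tried by fresh juries. After the last pass, the supervisor outputs the records.

The supervisor gives up if nobody is active or if a list *overflows*. A list overflows if it has more than $\ell$ regular or commitment tasks, more than $\Lambda^2$ ringers, or more jury tasks than its phase has rounds.

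A pass therefore makes at most $m+n(3B\Lambda^2+4\ell\Lambda)=m(1+O(1/\Lambda))$ assignments. It takes at most $B(\ell+3\Lambda^2)+4\ell\Lambda=L/(1-\beta)+O(L/\Lambda)\le2L$ rounds. This proves our first lemma.

**Lemma 1** *With $t$ checking passes, the protocol has replication factor $(t+1)(1+O(1/\log n))$.*

### 2.2 A Reduction to an Ideal Protocol

A stage lasts fewer than $D$ rounds. Hence the cheaters' strategy has the following property.

> $(*)$ In the work phase of stage $s\ge3$ of a checking pass, a cheater's responses are a function of the lists of all cheaters through the work phase of stage $s-1$, together with the lists of his own cell in the two phases that follow it.

This is the only limit on communication that we use. Our proofs even allow the cheaters to know everything about earlier passes, including who first answered each task and how. In particular, they cover the traitors of [8].

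In the *ideal protocol*, every verdict is correct, good participants are never expelled, and overflows are ignored. We extend the cheaters' response functions arbitrarily to overflowing lists, so $(*)$ continues to hold. In this protocol a correct record never becomes wrong. Let $W_i$ be the number of wrong tasks after $i$ checking passes of the ideal protocol.

**Lemma 2** *$\mathbf E[W_0]\le2n\Lambda^3$, and $\Pr(W_0>4n\Lambda^4)\le ne^{-\Lambda}$.*

**Proof**: Commitment lists have length at most $\ell$, because at least $(1-\beta)n$ participants are active. A cheater who gives $f_s$ false responses in work phase $s$ is then expelled with probability at least $f_s/\ell$. He is expelled at most once, so $\mathbf E[\sum_s f_s]\le\ell$. Thus $\mathbf E[W_0]\le\beta n\ell\le2n\Lambda^3$.

The indicator that he is active after stage $t$, multiplied by $\exp(\sum_{s\le t}f_s/\ell)$, is a nonnegative supermartingale. So, except with probability $e^{-\Lambda}$, he never finishes a stage active with $\ell\Lambda$ or more false responses behind him. In that case his total is at most $\ell(\Lambda+1)$. Finally, $\beta n\ell(\Lambda+1)\le4n\Lambda^4$. ∎

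We use three standard bounds on a sum $Z$ of independent indicators. If $\mathbf E[Z]\le\mu$, then
$$\Pr\left(Z>\mu+\sqrt{2\mu\Lambda}+\Lambda\right)\le e^{-\Lambda}\quad\text{and}\quad \Pr(Z\ge\Lambda)\le\mu^\Lambda/\Lambda!. \tag{2}$$
If $\mathbf E[Z]\ge\mu$, then $\Pr(Z<\mu/2)\le e^{-\mu/8}$.

**Lemma 3** *Suppose there are at most $\ln^2n$ checking passes. With probability at least $1-n^{-2a}$, the real and ideal protocols run identically and $W_0\le 4n\Lambda^4$.*

**Proof**: Run both protocols with the same coins. They agree until cheaters fill at least half of some jury, a list overflows, or a good participant raises more than $\Lambda$ alarms in a stage. Call these events, and the event $W_0>4n\Lambda^4$, *accidents*. We bound the probability that each is the first accident in the ideal run.

Let $h\ge(1-\beta)n$ be the number of good participants. When considering a checking pass, we condition on the earlier passes and let $W\le4n\Lambda^4$ be the number of wrong tasks at its start.

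*Juries.* By Hoeffding's inequality, cheaters fill at least half of a given jury with probability at most $e^{-2(1/2-\beta)^2\Lambda}\le n^{-3a-1}$.

*Regular tasks.* Participant $w$ checks task $j$ in stage $s$ only if $j$ has label $s$ and $w$ precedes every other good participant in $\pi_j$. These events are independent over $j$, and each has probability at most $1/(Bh)$. Since $m/(Bh)\le b/(1-\beta)\le4\Lambda^3$, (2) shows that $w$ gets more than $\ell$ regular tasks with probability at most $e^{-\Lambda}$.

*Alarms.* A good participant raises alarms only on wrong tasks. Restricting the same events to wrong tasks gives mean at most $W/(Bh)\le8\Lambda^4/B\le1$. So he raises more than $\Lambda$ alarms with probability at most $1/\Lambda!\le e^{-\Lambda}$.

*Ringers.* Each wrong task independently has label 1 and a good checker with probability at least $1/(2B)$, and it then counts toward $X$. So if $W\ge16\Lambda B$, then $X\ge W/(4B)$ except with probability $e^{-\Lambda}$. Apart from this exception, $pW/B\le16\Lambda$ whatever the value of $W$. Now condition on stage 1. The ringers sent to $w$ in stage $s$ are among the initially wrong tasks with label $s-1$ and $\xi_{j,w}<p$. The number of these is a sum of independent indicators with mean at most $pW/(B-1)\le32\Lambda$. It exceeds $\Lambda^2$ with probability at most $e^{-\Lambda}$.

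*Jury lists.* Before the first accident, a jury phase tries at most $n\Lambda$ tasks, and the docket holds at most $3n\ell$. Their juries are independent of the past. A given participant's lists thus have expected lengths at most $\Lambda^2$ and $3\ell\Lambda$, respectively. By (2), each overflows with probability at most $e^{-\Lambda}$.

Including the $n$ events of Lemma 2, we have listed $O(m\ln^2n)\le n^{a+1}$ events, each of probability at most $n^{-3a-1}$. ∎

## 3 The Economics of Confirming a Lie

Under delayed duplication, a coalition can buy one accepted false answer for a constant expected number of expulsions. We now show that a checking pass raises the price to $\Omega(n/(c+X))$ expulsions. When $c$ and $X$ are constants, this is comparable to the coalition's entire membership.

Fix a checking pass of the ideal protocol. A task *survives* if it is wrong at the end of the pass. Let $Y_s$ be the number of survivors with label $s$, and let $N_s$ be the number of cheaters expelled in stage $s$. Note that $Y_1=Y_2=0$. Let $\mathcal F_t$ be the history through stage $t$, including earlier passes. It says who received which tasks and in what role, but it does not reveal unused coins. Both $Y_t$ and $N_t$ are determined by $\mathcal F_t$.

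Put $\kappa=1$ if $c=1$ and $\kappa=e$ otherwise, and let
$$\gamma=\frac{\kappa\beta}{(1-\beta)^2(1-1/\Lambda)}\le6,\qquad \theta=\frac{\gamma\,(c+X)}{\beta n}.$$

**Lemma 4** *If $c\le n/\Lambda^2$, then for every $s\ge3$,*
$$\mathbf E[Y_s\mid\mathcal F_{s-2}]\le\theta\,\mathbf E[N_s\mid\mathcal F_{s-2}].$$

**Proof**: Let $H$ consist of $\mathcal F_{s-2}$ together with the tasks, and their roles, given to cheaters in the work phase of stage $s-1$. Let $A_t$ be the set of participants active at the start of stage $t$. Then $H$ determines $p$, the set $A_{s-1}$, and the cheaters' responses in that work phase. Good participants are never expelled, so $H$ also determines $A_s$.

We first claim that the coins of different tasks are independent given $H$. A possible value of $H$ fixes $p$ and, for every phase it covers, the active set, the ringers, and the tasks tried. By induction on the phases, $H$ takes this value exactly when, for every $j$, the coins of $j$ produce the assignments of $j$ that the value prescribes. This is a product event, which proves the claim.

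Fix a cheater $w\in A_s$, with cell $C$. Define the *trace* of a task to be a pair of sets: the members of $C$ who receive it in the jury phase of stage $s-1$, and those who receive it in the work phase of stage $s$.

Given $H$, the trace of $j$ and its role in stage $s$ depend only on the coins of $j$. Indeed, if a cheater checked $j$ in stage $s-1$, then $H$ determines whether $j$ is tried and whether it becomes a ringer. If a good participant checked $j$ in that stage, then both happen exactly when $j$ is wrong. If $j$ has label $s$, its checker is determined by $\pi_j$ and $A_s$. Every other task has an empty trace.

Now condition on $H$ and on all the traces. The coins of different tasks are still independent. By $(*)$, the list and responses of $w$ in work phase $s$ are now fixed. For a task $j$ on this list, let $q_j$ be the conditional probability that it is regular; otherwise it is a ringer. Let $S$ be the set of tasks on the list that were wrong at the start of the pass, that $w$ answers falsely, and that have $q_j>0$.

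Consider $j\in S$. Since $q_j>0$, its trace is $(\emptyset,\{w\})$. For the same reason, all that $H$ says about its coins is that its label is at least $s-1$ and that no cheater checked it in stage $s-1$. There are exactly two ways to meet this condition and produce this trace.

- Task $j$ has label $s$ and its checker is $w$. Under the original distribution of its coins, with $A_{s-1}$, $A_s$ and $p$ held fixed, this has probability
$$\frac1{B|A_s|}\ \le\ \frac{1}{B(1-\beta)n}.$$

- Task $j$ has label $s-1$ and a good checker, its jury misses $C$, and it is then sent as a ringer to $w$ and to no other member of $C$. Under the same distribution, this has probability
$$\frac{h}{B|A_{s-1}|}\left(1-\frac{|C|}{n}\right)^{\Lambda}p\,(1-p)^{|C\cap A_s|-1}\ \ge\ \frac{1-\beta}{B}\left(1-\frac1\Lambda\right)\frac p\kappa .$$

The last inequality uses $|C|\le c\le n/\Lambda^2$ and $p\le1/c$. Dividing the first probability by the second gives
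$$q_j\le\theta(1-q_j).$$

A task checked by $w$ in this stage survives only if $w$ repeats its false record and is not expelled. So every such survivor lies in $S$, and there are none if any member of $S$ is a ringer. Their expected number is therefore at most
$$|S|\prod_{j\in S}q_j\ \le\ \theta\sum_{j\in S}(1-q_j)\prod_{i\in S\setminus\{j\}}q_i .$$
The sum on the right is the probability that exactly one member of $S$ is a ringer, and in that event $w$ is expelled.

Average over the traces and sum over the cheaters $w\in A_s$. Since no task with a good checker survives, we get $\mathbf E[Y_s\mid H]\le\theta\,\mathbf E[N_s\mid H]$. Averaging over $H$ completes the proof, as $\theta$ is determined by $\mathcal F_1$. ∎

At most $\beta n$ cheaters can be expelled. So for $c\le n/\Lambda^2$ and every $t\ge1$, Lemma 4 gives
$$\mathbf E\Big[\sum_{s\ge t+2}Y_s\ \Big|\ \mathcal F_t\Big]\le\gamma(c+X). \tag{3}$$

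**Theorem 5** *Assume (1), and run the protocol with $u+v\le\ln^2n$ checking passes, where $u,v\ge0$ are integers. It fails with probability at most $2n\Lambda^3\beta^{u+v}+n^{-2a}$. If $c\le n/\Lambda^2$, it also fails with probability at most*
$$\beta^v\left(\frac{\gamma c}{1-\lambda}+2n\Lambda^3\lambda^u\right)+n^{-2a},\qquad\text{where }\lambda=\frac{12\Lambda^3}{L}.$$

**Proof**: By Lemma 3 and Markov's inequality, the failure probability is at most $\mathbf E[W_{u+v}]+n^{-2a}$.

A task's checker is uniform among the active participants, of whom at most a fraction $\beta$ are cheaters. Hence $\mathbf E[W_{i+1}]\le\beta\,\mathbf E[W_i]$ for every $c$. With Lemma 2, this gives the first bound.

In pass $i+1$, only wrong tasks with label 1 count toward $X$, so $\mathbf E[X]\le \mathbf E[W_i]/B$. If $c\le n/\Lambda^2$, then (3) with $t=1$ gives
$$\mathbf E[W_{i+1}]\le\gamma c+\frac{\gamma}{B}\,\mathbf E[W_i]\le\gamma c+\lambda\,\mathbf E[W_i].$$
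Apply this inequality to the first $u$ passes and the previous one to the remaining $v$. ∎

### 3.1 Bounding the Damage with High Probability

Constant replication leaves a constant chance of failure. The next theorem shows that, after enough passes, such a failure is very unlikely to involve many tasks.

**Theorem 6** *Assume (1) and $c\le n/\Lambda^2$. With probability at least $1-n^{-a}$, the protocol with $u\le\ln^2n$ checking passes finishes, and the number of false values it outputs is at most*
$$76\Lambda(c+\Lambda)+4n\Lambda^4\left(76\Lambda^4/L\right)^u.$$

**Proof**: Consider an ideal pass that starts with $W$ wrong tasks, and put $Q=2W/B+2\Lambda$. By (2), except with probability $Be^{-\Lambda}$, no label is given to more than $Q$ wrong tasks. In that case $X\le Q$, and $Y_s\le Q$ for all $s$.

Let $M=\gamma(c+X)$ and $t_0=1$. Let $t_{i+1}$ be the first stage $t$ with $\sum_{s=t_i+2}^{t}Y_s\ge eM$, or $\infty$ if there is none. By (3) and Markov's inequality, given the history through a finite $t_i$, the time $t_{i+1}$ is finite with probability at most $1/e$. Thus $t_\Lambda=\infty$ except with probability $e^{-\Lambda}$.

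Outside these exceptions, each interval $(t_i,t_{i+1}]$ contributes at most $eM+2Q$ survivors. The pass therefore leaves at most
$$\Lambda(eM+2Q)\le38\Lambda(c+\Lambda)+(38\Lambda/B)\,W$$
wrong tasks. Since $38\Lambda/B\le76\Lambda^4/L\le1/2$, the theorem follows by iterating this bound and applying Lemma 3. ∎

## 4 Optimal Task Replication

We now give two attacks that apply to every supervisor. Neither uses any communication between cells. In both, $g$ is uniform in $\{0,1\}^m$, and to lie is to return the other bit. We bound the failure probability averaged over a random choice of $g$ and of the cheaters, so we may assume that the supervisor is deterministic.

### 4.1 The Cost of Rare Lies

The first attack needs no coordination at all.

**Theorem 7** *Assume (1), and suppose an algorithm has replication factor $\rho$. For an integer $k>\rho-1$, let*
$$\mu=\left(1-\frac{\rho}{k+1}\right)m\left(\frac{\beta}{4\rho L}\right)^k .$$
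*For some $g$ and some coalition with cells of size one, the algorithm succeeds with probability at most $2/(1+\mu)$.*

**Proof**: Give each participant, for each of the at most $2\rho L$ rounds, an independent bit that equals 1 with probability $q=\beta/(4\rho L)$. He lies in exactly the rounds whose bit is 1, and he counts as a cheater if there is any such round. Each participant is a cheater independently, with probability at most $\beta/2$. By Markov's inequality, the coalition has legal size with probability at least $1/2$.

Take an outcome $\omega$ in which the algorithm succeeds, and a task $j$ that it assigns at most $k$ times. There are at least $(1-\rho/(k+1))m$ such tasks. Flip $g(j)$, and flip the bit belonging to each assignment of $j$. The new outcome is at least $q^k$ times as likely as $\omega$. The supervisor sees the same responses, so its output is now false at $j$ and nowhere else. Hence the new outcome determines $j$, and then $\omega$.

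Summing over all pairs $(\omega,j)$ gives $\Pr(\text{failure})\ge\mu\Pr(\text{success})$. So the success probability is at most $1/(1+\mu)$. Conditioning on a legal coalition at most doubles it. ∎

### 4.2 The Cost of Large Cells

A cell can defend itself against recycled ringers by risking only a few of its members on each falsified task. This lets the coalition attack a number of tasks roughly proportional to $c$ while revealing little about who belongs to it.

**Theorem 8** *Assume (1), and suppose an algorithm has replication factor $\rho$. Let $k=\lceil\rho\rceil$ and $\beta_0=\beta-n^{-1/3}$. For some $g$ and some coalition with cells of size at most $c$, the algorithm fails with probability at least*
$$\min\left\{\frac12,\ \frac{c\,\beta_0^{\,k+1}}{1280\,k^4}\right\}-e^{-2n^{1/3}}.$$

**Proof**: Partition the participants into at most $2n/c$ *blocks* of size at most $c$. Make each participant a cheater independently with probability $\beta_0$, and let the cheaters in each block form a cell. By Hoeffding's inequality, there are more than $\beta n$ cheaters with probability at most $e^{-2n^{1/3}}$. Put
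$$\varepsilon=\frac1{4k},\qquad \alpha=\frac{\varepsilon\beta_0c}{20k^2},$$
and make each task a *target* independently with probability $\alpha/m$.

Order the assignments by round, and within a round by participant. An assignment of $j$ to $w$ is *critical* if $j$ is a target and the block of $w$ has lied about $j$ fewer than $k$ times in earlier assignments. Cheaters lie exactly on critical assignments. Each cell can follow this rule on its own.

Call a participant *exposed* if he ever receives a critical assignment. Fix $g$ and the targets, and run the algorithm, revealing whether a participant is a cheater only when he is first exposed. This information determines the whole run. Given the run, the unexposed participants are still cheaters independently with probability $\beta_0$.

Each newly exposed participant is a cheater with probability $\beta_0$, and if so he lies. A block tells at most $k$ lies per target, and the expected number of targets is $\alpha$. Therefore
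$$\beta_0\,\mathbf E[\text{number exposed}]\le 2k\alpha n/c .$$
Each participant receives at most $2kL$ assignments. So the expected number of tasks that are targets, or are ever assigned to an exposed participant, is at most
$$\alpha+\frac{4k^2\alpha m}{\beta_0c}\le\frac{5k^2\alpha m}{\beta_0c}=\frac{\varepsilon m}4 .$$

Call a task *light* if it is not a target, is assigned at most $k$ times, and is assigned only to unexposed participants. At least $m/(k+1)\ge2\varepsilon m$ tasks are assigned at most $k$ times. By Markov's inequality, there are at least $\varepsilon m$ light tasks with probability at least $3/4$.

Let $f$ be the failure probability. Consider the pairs $(\omega,j)$ such that the algorithm succeeds in outcome $\omega$, task $j$ is light, and everyone who received $j$ is a cheater. Given the run, a light task meets the last condition with probability at least $\beta_0^k$. Hence
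$$\sum_{(\omega,j)}\Pr(\omega)\ \ge\ (3/4-f)\,\varepsilon m\,\beta_0^k .$$

For each such pair, flip $g(j)$ and make $j$ a target. This multiplies the probability of the outcome by at least $\alpha/m$. By induction on the assignments, the supervisor sees the same responses as before. Indeed, the rule for other tasks is unaffected. The at most $k$ assignments of $j$ all go to cheaters and are now critical, so they still return the old value of $g(j)$.

The output is now false at $j$ alone, so distinct pairs give distinct failing outcomes. Thus $f\ge(3/4-f)\,\varepsilon\alpha\beta_0^k$. If $f\le1/2$, this gives
$$f\ge\frac{\varepsilon\alpha\beta_0^k}{4}=\frac{c\,\beta_0^{k+1}}{1280k^4}.$$
Discarding the outcomes with too many cheaters completes the proof. ∎

### 4.3 Matching the Bounds

Let $\rho^*$ be the infimum of the replication factors of algorithms that fail with probability at most $\delta$ for every $g$ and every coalition. Put
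$$x=\frac{\ln m}{\ln(m/n)},\qquad y=\frac{\ln(c/\delta)}{\ln(1/\beta)} .$$

**Theorem 9** *Assume (1) and $n^{-a}\le\delta\le1/3$. Then*
$$\max\left\{\frac x2-1,\ \ y-O(\log(2+y))\right\}\ \le\ \rho^*\ \le\ 2x+y+O(\log(2+y)).$$
*In particular, $\rho^*=\Theta(x+y)$.*

**Proof**: For the upper bound, first suppose $c\le n/\Lambda^2$. Apply Theorem 5 with $u=\lceil2x\rceil$ and $v=\lceil y+\log_{1/\beta}16\rceil$. Since $\lambda\le L^{-1/2}$, we have $2n\Lambda^3\lambda^u\le 2n\Lambda^3/m\le1$. The failure probability is then at most $8c\beta^v+n^{-2a}\le\delta$.

If instead $c>n/\Lambda^2$, then $2n\Lambda^3\le2c\Lambda^5$ and $y=\Theta(\log n)$. The first bound of Theorem 5 shows that $y+O(\log y)$ passes suffice. In both cases there are $O(\log n)$ passes, so by Lemma 1 the replication factor exceeds their number by $O(1)$.

For the lower bound, let an algorithm with replication factor $\rho$ fail with probability at most $\delta$, and put $k=\lceil\rho\rceil$. If $k\le x/2$, then $k=O(\log n)$, so $4\rho/\beta\le L^{1/2}$. In Theorem 7 we then have
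$$\mu\ge \frac{mL^{-3k/2}}{k+1}\ge \frac{m^{1/4}}{k+1}\to\infty,$$
a contradiction. Thus $\rho\ge x/2-1$.

If $k\ge y$, then $\rho\ge y-1$. Otherwise $k<y=O(\log n)$, so $\beta_0^{k+1}\ge\beta^{k+1}/2$. Theorem 8 then gives $c\beta^{k+1}\le5120k^4\delta$, and taking logarithms gives $k\ge y-O(\log(2+y))$. The last assertion follows because $\rho^*\ge1$. ∎

When $x=O(1)$ and $c/\delta\to\infty$, Theorem 9 determines the leading constant as well: $\rho^*=(1+o(1))\log_{1/\beta}(c/\delta)$. At the other extreme, when cells are single participants, the threshold is an integer.

**Theorem 10** *Assume (1), with $c=1$ and $m=\Theta(n^{1+\eta})$ for a constant $\eta>0$. Let $r=\lfloor1/\eta\rfloor+2$.*

1. *For every fixed integer $v\ge0$, there is an algorithm with replication factor $r+v+o(1)$ that fails with probability at most $\beta^{v+1}/(1-\beta)^2+o(1)$. With probability at least $1-n^{-a}$, all but $O(\log^2n)$ of its answers are correct.*

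2. *If $1/\eta$ is not an integer and $\varepsilon>0$ is fixed, then every algorithm with replication factor at most $r-\varepsilon$ fails with probability $1-o(1)$ for some $g$ and some coalition.*

**Proof**: For the first part, take $u=r-1$. Since $u>1/\eta$ and $L=\Theta(n^\eta)$, the ratio $n/L^u$ is polynomially small. Also $\gamma=\beta/(1-\beta)^2+o(1)$. Now apply Lemma 1 and Theorems 5 and 6 to the protocol with $u+v$ checking passes.

For the second part, apply Theorem 7 with $k=r-1$. Since $k<1+1/\eta$, we have $\mu=\Omega(n^{1+\eta-\eta k})\to\infty$. ∎

## 5 Conclusion and Future Directions

For computations in the range (1), we have determined the replication needed against traitors up to a constant factor. Once $m\ge n^{1+\eta}$, the cost is governed by the desired confidence and by how many cheaters can confer in real time. The protocol needs no cryptography, no deposits, and no task performed by the supervisor. Its guarantees are asymptotic, however, and we have not tried to make the logarithmic factors small enough for present-day grids.

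Several questions remain. The first is the optimal replication for a single batch of $m=n$ tasks, where our juries are too expensive. Another is how short the delay between cells can be made; in particular, we do not know whether Theorem 9 holds for $D=1$. It would also be interesting to find the leading constant when $x$ and $y$ are comparable.
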